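\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumerate,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Averaging approach for continuous submodular maximization:\\ a short proof of the $1/4$ ratio over general convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Du's theorem that a non-negative smooth DR-submodular function can be maximized over a solvable convex set $C\subseteq[0,1]^n$ with ratio $\frac14(1-\min_{\bz\in C}\|\bz\|_\infty)$ and additive error $O(1/N)$ in $N$ iterations. The proof rests on a lower bound for the function value at an average of two points. We obtain it by shifting the points until they are comparable, while keeping their average fixed. With this bound: (i) every iteration gains the same amount, so there is no differential equation or recurrence to solve; (ii) no earlier lemma has to be quoted; and (iii) the ordinary continuous greedy algorithm, stopped halfway, is seen to achieve $1/4$ whenever the origin is feasible. We also derive the companion ratios $1-1/e$ and $1/e$.
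\end{abstract}

\section{Introduction}

When an optimal approximation ratio is as plain as $1/4$, a reader may hope for an equally plain reason. This work offers one for the maximization of a non-monotone DR-submodular function $F$ over a general convex set $C$. \cite{du2022} showed that $N$ Frank-Wolfe iterations, started at any $\bz\in C$, reach a $\frac14(1-\|\bz\|_\infty)$ fraction of the optimal value $F(\bx^*)$, up to an error $O(1/N)$.

Our reason is the following. Give a list of $k$ feasible points the score $k^2F(\text{mean of the list})$. If the list contains $N$ copies of $\bz$, then appending $\bx^*$ raises its score by at least $N(1-\|\bz\|_\infty)F(\bx^*)$. One linear maximization finds a point that does almost as well. Start with the $N$ copies of $\bz$ and append $N$ such points. The score is then at least $N^2(1-\|\bz\|_\infty)F(\bx^*)-O(N)$, and it remains to divide by $(2N)^2$.

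The main difference from the previous proofs is that they bound the \emph{derivative} of $F$ in the direction of $\bx^*$, whereas we bound the \emph{value} of $F$ after a finite step towards $\bx^*$. For a step of size $\lambda$, the derivative bound keeps a fraction $1-2\lambda$ of the current value. Ours keeps the perfect square $(1-\lambda)^2$. Appending a point to a list of length $k$ is a step of size $1/(k+1)$, for which this square is exactly $k^2/(k+1)^2$. This is where the score comes from.

The whole proof is in Section~\ref{sec:main}, and it uses nothing from the other sections.

\section{Relevant literature}

Over general convex sets, no constant ratio is possible with polynomially many value queries \citep{vondrak2013}. With $m=\min_{\bz\in C}\|\bz\|_\infty$, \cite{durr2020} obtain $\frac{1-m}{3\sqrt3}$ and \cite{duetal2022} obtain $\frac{1-m}{4}$, both in sub-exponential time. \cite{du2022} achieves $\frac{1-m}{4}$ in polynomial time by designing a Lyapunov function in continuous time and then discretizing. \cite{mualem2023} prove that this ratio is optimal, and \cite{pedramfar2023} extend the algorithm to stochastic and value oracles. A second route to the ratio goes through a non-oblivious auxiliary function defined by a weighted integral \citep{zhang2024}.

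The simplest earlier proof that we know is in \citet[Section~3]{mualem2023}. Like that of \cite{du2022}, it starts from two known inequalities. The first is $\langle\nabla F(\bx),\by-\bx\rangle\ge F(\bx\vee\by)+F(\bx\wedge\by)-2F(\bx)$ \citep{hassani2017}, and the second is $F(\bx\vee\by)\ge(1-\|\bx\|_\infty)F(\by)$ \citep{feldman2011}. One induction then bounds the norm of the iterates. Another solves a recurrence and yields the ratio $(1-2\varepsilon)^{T-1}[(1+\varepsilon)^T-1]$. Finally, a chain of exponential estimates shows that this is at least $\frac14-3\varepsilon$ for $T=\lfloor\ln2/\varepsilon\rfloor$. Our proof has no use for the first inequality, for the two inductions, or for the final estimates.

Several of our ingredients are borrowed. The proof of Lemma~\ref{lem:average} contains the usual argument for the second inequality, which is to prolong a segment inside the cube \citep[see][Appendix~A]{mualem2023}. The lemma itself is similar in spirit to the sampling bounds of \cite{feige2011} for set functions. The weight $k^2$ corresponds to the choice $a_t=(1+t)^2$ in \cite{du2022}. Our algorithm is the method of \cite{frank1956} with steps $1/(k+1)$; it is also the update of \cite{duetal2022} on an equally spaced grid in place of their harmonic one. For monotone functions, \cite{ganz2026} relate such running averages to the continuous greedy algorithm. The argument in Section~\ref{subsec:half} is a continuous analogue of the analysis of residual random greedy for matroids \citep{buchbinder2014}.

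Section~\ref{sec:main} proves the theorem. Section~\ref{sec:origin} treats three examples in which the origin is feasible, including the other two problems of \cite{du2022}. Section~\ref{sec:cont} deduces the continuous-time statements of that paper, and Section~\ref{sec:disc} closes with some remarks.

\section{Algorithm design via averaging: general convex set}\label{sec:main}

We fix the problem in Section~\ref{subsec:problem} and give the proof, in four steps, in Section~\ref{subsec:proof}.

Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$, and $\bx^+=\bx\vee\zero$ are all coordinatewise. Two vectors $\bp,\bq$ are \emph{comparable} if $\bp\le\bq$ or $\bq\le\bp$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

\subsection{The problem}\label{subsec:problem}

Let $\bx^*$ be an optimal solution of $\max_{\bx\in C}F(\bx)$.

\begin{assumption}\label{assum} The following hold throughout.
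\begin{enumerate}[(1)]
\item $C\subseteq[0,1]^n$ is a nonempty compact convex set, and $D=\max_{\bx,\by\in C}\|\bx-\by\|^2$.
\item $F:[0,1]^n\to\mathbb{R}$ is non-negative, differentiable and DR-submodular; that is, $\bx\le\by$ implies $\nabla F(\bx)\ge\nabla F(\by)$.
\item $\nabla F$ is $L$-Lipschitz on $C$, so that
\begin{equation}\label{eq:smooth}
|F(\by)-F(\bx)-\langle\nabla F(\bx),\by-\bx\rangle|\le\tfrac L2\|\by-\bx\|^2,\qquad\forall\,\bx,\by\in C.
\end{equation}
\item We can evaluate $\nabla F$ at points of $C$, and $C$ is solvable: we can maximize linear functions over it.
\end{enumerate}
\end{assumption}

If $\bp\le\bq$, then $\langle\nabla F(\bp+s(\bq-\bp)),\bq-\bp\rangle$ is non-increasing in $s$, so $F$ is concave on the segment between $\bp$ and $\bq$. Hence, for comparable $\bp,\bq\in[0,1]^n$ and $s\in[0,1]$,
\begin{equation}\label{eq:concave}
F((1-s)\bp+s\bq)\ \ge\ (1-s)F(\bp)+sF(\bq)\ \ge\ (1-s)F(\bp).
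\end{equation}

\subsection{Algorithm design and analysis}\label{subsec:proof}

\begin{description}
\item[Step 1. (Bound the value of an average)] To apply (\ref{eq:concave}) to two arbitrary points, we lower one and raise the other, keeping their weighted average fixed.

\begin{lem}\label{lem:average}
For all $\bx,\by\in[0,1]^n$ and $\lambda\in[0,1]$,
\[
F((1-\lambda)\bx+\lambda\by)\ \ge\ (1-\lambda)^2F(\bx)+\lambda(1-\|\bx\|_\infty)F(\by).
\]
\end{lem}
\begin{proof}
Let $\bd=(\bx-\by)^+$ and $\mu=\|\bx\|_\infty$, reading $\bd/\mu$ as $\zero$ if $\bx=\zero$. Put
\[
\bu=\bx-\lambda\bd,\qquad \bw=\by+(1-\lambda)\bd .
\]
The points $\bx-\bd=\bx\wedge\by$ and $\by+\bd/\mu$ lie in the cube, the latter because $y_i+(x_i-y_i)/\mu\le x_i/\mu\le1$ whenever $d_i>0$. Apply (\ref{eq:concave}) to $(\bx,\bx-\bd)$ with $s=\lambda$, and to $(\by,\by+\bd/\mu)$ with $s=(1-\lambda)\mu\le\mu$:
\begin{equation}\label{eq:shift}
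F(\bu)\ge(1-\lambda)F(\bx),\qquad F(\bw)\ge(1-\mu)F(\by).
\end{equation}
Now $\bw-\bu=\by-\bx+\bd\ge\zero$ and $(1-\lambda)\bu+\lambda\bw=(1-\lambda)\bx+\lambda\by$. So (\ref{eq:concave}) applied to $(\bu,\bw)$ with $s=\lambda$ gives the claim.
\end{proof}

\item[Step 2. (Replace the optimal solution by an oracle call)] An algorithm cannot step towards $\bx^*$, but a short step that is at least as good to first order is almost as good.

\begin{lem}\label{lem:oracle}
Let $\bx,\bp,\bq\in C$, where $\|\bp-\bx\|^2$ and $\|\bq-\bx\|^2$ are at most $\lambda^2D$. If $\langle\nabla F(\bx),\bp-\bq\rangle\ge0$, then $F(\bp)\ge F(\bq)-\lambda^2DL$.
\end{lem}
\begin{proof}
Using (\ref{eq:smooth}) with $\by=\bp$ and with $\by=\bq$, we get $F(\bp)-F(\bq)\ge\langle\nabla F(\bx),\bp-\bq\rangle-\lambda^2DL$.
\end{proof}

\item[Step 3. (State the algorithm)] The iterate $\bx_k$ below is the mean of $k$ points of $C$, namely $N$ copies of $\bz$ and $\bv_N,\ldots,\bv_{k-1}$. In particular, it is feasible.

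\begin{algorithm}[H]
\caption{}\label{alg:avg}
\begin{algorithmic}[1]
\State Input: $F$ and $C$ as in Assumption~\ref{assum}; a point $\bz\in C$; an integer $N\ge1$
\State $\bx_N=\bz$
\For{$k=N,\ldots,2N-1$}
\State $\bv_k\in\arg\max_{\bv\in C}\langle\nabla F(\bx_k),\bv\rangle$
\State $\bx_{k+1}=(k\bx_k+\bv_k)/(k+1)$
\EndFor
\State \textbf{return} $\bx_{2N}$
\end{algorithmic}
\end{algorithm}

\item[Step 4. (Add up the gains)] The approximation ratio and the time complexity come from the same sum.

\begin{thm}\label{thm:main}
After its $N$ iterations, Algorithm~\ref{alg:avg} returns $\bx_{2N}\in C$ with
\[
F(\bx_{2N})\ \ge\ \frac14(1-\|\bz\|_\infty)F(\bx^*)-\frac{DL}{4N}.
\]
\end{thm}
\begin{proof}
Each coordinate of $k\bx_k=N\bz+\bv_N+\cdots+\bv_{k-1}$ is at most $N\|\bz\|_\infty+k-N$, so
\begin{equation}\label{eq:room}
k(1-\|\bx_k\|_\infty)\ge N(1-\|\bz\|_\infty).
\end{equation}
Lemma~\ref{lem:oracle} and then Lemma~\ref{lem:average}, both with $\lambda=\frac1{k+1}$, give
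\begin{align}
(k+1)^2F(\bx_{k+1})&\ge(k+1)^2F\Big(\frac{k\bx_k+\bx^*}{k+1}\Big)-DL\nonumber\\
&\ge k^2F(\bx_k)+(k+1)(1-\|\bx_k\|_\infty)F(\bx^*)-DL\nonumber\\
&\ge k^2F(\bx_k)+N(1-\|\bz\|_\infty)F(\bx^*)-DL.\label{eq:gain}
\end{align}
Sum over $k=N,\ldots,2N-1$, drop $N^2F(\bz)\ge0$, and divide by $4N^2$.
\end{proof}
\end{description}

Thus $O(DL/\varepsilon)$ iterations bring the additive error down to $\varepsilon$. The ratio is $\frac14$ if $\zero\in C$ and we take $\bz=\zero$, and it is $\frac14(1-m)$ in general if we take $\bz$ of least maximum norm. As a corollary, suppose that $L=O(n^2)F(\bx^*)$, which is the estimate used by \cite{du2022} for multilinear extensions. Since $D\le n$, the error is then at most $\varepsilon F(\bx^*)$ after $O(n^3/\varepsilon)$ iterations.

The proof also covers the exact algorithm of \cite{du2022}. In our indexing it is $\bx_{k+1}=(1-\lambda)\bx_k+\lambda\bv_k$ with the slightly shorter step $\lambda=k/(k+1)^2$. Shorter steps leave $\bz$ a weight of at least $N/k$ in $\bx_k$, so (\ref{eq:room}) still holds. So does (\ref{eq:gain}), because $(k+1)^2(1-\lambda)^2\ge k^2$, $(k+1)^2\lambda=k$ and $(k+1)^2\lambda^2\le1$.

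\section{Continuous greedy: convex set containing the origin}\label{sec:origin}

Sections~\ref{subsec:mono} and~\ref{subsec:down} cover the other two problems of \cite{du2022}. The arguments there are the standard ones \citep{calinescu2011,feldman2011,bian2017} and are included for completeness. Section~\ref{subsec:half} uses Lemma~\ref{lem:average} to obtain the ratio $1/4$ in a second way.

Assume that $\zero\in C$, $N\ge2$ and $0<\delta\le1/N$. All three examples start at $\bx_0=\zero$ and set
\[
\bv_j\in\arg\max_{\bv\in C_j}\langle\nabla F(\bx_j),\bv\rangle,\qquad\bx_{j+1}=\bx_j+\delta\bv_j,\qquad j=0,\ldots,N-1,
\]
for sets $C_j\subseteq C$ specified below. For $\bv\in C$ and $j<N$, the point $\bx_j+\delta\bv$ is a convex combination of $\zero,\bv_0,\ldots,\bv_{j-1},\bv$, and hence is feasible. Also $\|\bv\|^2\le D$. By Lemma~\ref{lem:oracle},
\begin{equation}\label{eq:greedy}
F(\bx_{j+1})\ge F(\bx_j+\delta\bv)-\delta^2DL,\qquad\forall\,\bv\in C_j.
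\end{equation}
Let $\bh_j=(\bx^*-\bx_j)^+$, so that $\zero\le\bh_j\le\bx^*$. By (\ref{eq:concave}),
\begin{equation}\label{eq:up}
F(\bx_j+\delta\bh_j)\ge(1-\delta)F(\bx_j)+\delta F(\bx_j\vee\bx^*).
\end{equation}

\subsection{Example 1: Monotone objective and solvable convex set}\label{subsec:mono}

Take $C_j=C$. By (\ref{eq:greedy}) with $\bv=\bx^*$, (\ref{eq:up}) and monotonicity, $F(\bx_{j+1})\ge(1-\delta)F(\bx_j)+\delta F(\bx^*)-\delta^2DL$. Therefore
\[
F(\bx_N)\ge\big(1-(1-\delta)^N\big)F(\bx^*)-\frac{DL}{N}.
\]
The ratio is at least $1-1/e$ for $\delta=1/N$, and also for the step $\delta=1-e^{-1/N}$ of \cite{du2022}.

\subsection{Example 2: Non-monotone objective and down-closed convex set}\label{subsec:down}

Here $\zero\le\bx\le\by\in C$ implies $\bx\in C$. As in \cite{du2022}, the linear maximization is over $C_j=\{\bv\in C:\bv\le\one-\bx_j\}$, which contains $\bh_j$. Since $\one-\bx_{j+1}\ge(1-\delta)(\one-\bx_j)$, we have $1-\|\bx_j\|_\infty\ge(1-\delta)^j$. The second inequality in (\ref{eq:shift}), at $\lambda=0$, reads
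\begin{equation}\label{eq:join}
F(\bx\vee\by)\ge(1-\|\bx\|_\infty)F(\by).
\end{equation}
So (\ref{eq:greedy}) with $\bv=\bh_j$ and (\ref{eq:up}) give $F(\bx_{j+1})\ge(1-\delta)F(\bx_j)+\delta(1-\delta)^jF(\bx^*)-\delta^2DL$. Therefore
\[
F(\bx_N)\ge N\delta(1-\delta)^{N-1}F(\bx^*)-\frac{DL}{N}.
\]
The ratio is at least $1/e$ for $\delta=1/N$. The same holds for the step $\delta=e^{-1/N}/N$ of \cite{du2022}, because then $1-\delta\ge e^{-1/N}$.

\subsection{Example 3: Non-monotone objective and solvable convex set}\label{subsec:half}

Take $C_j=C$ and $\delta=1/N$, as in Example~1. We now show that, without monotonicity,
\begin{equation}\label{eq:half}
F(\bx_j)\ge t(1-t)F(\bx^*)-j\delta^2DL,\qquad\text{where }t=j\delta .
\end{equation}
For even $N$, stopping halfway thus gives $F(\bx_{N/2})\ge\frac14F(\bx^*)-\frac{DL}{2N}$.

\begin{proof}
Let $j<N$ and $r=1-t\ge\delta$, and write $\bx_j=t\by$ with $\by\in C$. Lemma~\ref{lem:average}, this time with $\bx^*$ as its first point, gives
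\[
F(\bx_j+r\bx^*)=F(r\bx^*+t\by)\ge r^2F(\bx^*).
\]
Use (\ref{eq:greedy}) with $\bv=\bx^*$, and apply (\ref{eq:concave}) to $(\bx_j,\bx_j+r\bx^*)$ with $s=\delta/r$:
\[
F(\bx_{j+1})\ge(1-\delta/r)F(\bx_j)+\delta rF(\bx^*)-\delta^2DL.
\]
Since $(1-\delta/r)tr+\delta r\ge(t+\delta)(r-\delta)$, (\ref{eq:half}) follows by induction from $F(\bx_0)\ge0$.
\end{proof}

\section{The continuous-time algorithms}\label{sec:cont}

\cite{du2022} also states the three ratios for continuous-time algorithms. They follow by letting the step tend to zero in our inequalities. Below, $\bx=\bx(t)$ is any absolutely continuous trajectory of the algorithm, $\bv$ is the linear maximizer at $\bx$, and derivatives in $t$ are taken almost everywhere.

For a general convex set, subtract $F(\bx)$ in Lemma~\ref{lem:average}, divide by $\lambda$, and let $\lambda\to0$:
\begin{equation}\label{eq:limit}
2F(\bx)+\langle\nabla F(\bx),\bx^*-\bx\rangle\ge(1-\|\bx\|_\infty)F(\bx^*).
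\end{equation}
The algorithm is $\dot\bx=(\dot\tau/\tau)(\bv-\bx)$ with $\bx(0)=\bz$, where $\tau$ increases from $1$ to $2$ (in Du's notation, $\tau=\sqrt{a_t/a_0}$). Then $\tau\bx=\bz+\int\bv\,d\tau$, so $\bx\in C$ and $\tau(1-\|\bx\|_\infty)\ge1-\|\bz\|_\infty$. By (\ref{eq:limit}) and the choice of $\bv$, we have $(\tau^2F(\bx))'\ge\dot\tau(1-\|\bz\|_\infty)F(\bx^*)$. Integrating gives the ratio $\frac14(1-\|\bz\|_\infty)$.

For Examples~1 and~2, with Du's $\ln a_t$ taken as the time, the algorithm is $\dot\bx=\bv$ on $[0,1]$ with $\bx(0)=\zero$. In both cases $\langle\nabla F(\bx),\bv\rangle\ge\langle\nabla F(\bx),(\bx^*-\bx)^+\rangle$. By (\ref{eq:up}) with $\delta\to0$, this is at least $F(\bx\vee\bx^*)-F(\bx)$. Hence $(e^tF(\bx))'\ge e^tF(\bx\vee\bx^*)$. In Example~1, the right-hand side is at least $e^tF(\bx^*)$. In Example~2, it is at least $F(\bx^*)$ by (\ref{eq:join}), because $e^t(\one-\bx)$ is non-decreasing. Integrating gives $1-1/e$ and $1/e$, respectively.

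\section{Discussions}\label{sec:disc}

The ratios above are not new; the contribution is the proof. DR-submodularity enters only through the concavity in (\ref{eq:concave}), and smoothness enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:oracle}. Any other way of finding a nearly best point of $(1-\lambda)\bx_k+\lambda C$ could replace that lemma. The square in Lemma~\ref{lem:average} cannot be improved: equality holds for $F(\bx)=x_1(1-x_2)$ at $\bx=(1,0)$ and $\by=(0,1)$.

\cite{du2022} states the error as $O(DL/N)$, and the calculation there gives the constant $\frac18$ where Theorem~\ref{thm:main} has $\frac14$. The factor two arises because Lemma~\ref{lem:oracle} uses (\ref{eq:smooth}) twice. To remove it, take $\lambda=k/(k+1)^2$ and, as Du does, combine (\ref{eq:limit}) with a single use of (\ref{eq:smooth}). Since $(k+1)^2(1-2\lambda)\ge k^2$, this gives (\ref{eq:gain}) with $DL/2$ in place of $DL$.

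For down-closed sets, the ratio $1/e$ has since been surpassed (e.g., \citealp{buchbinder2024,aggarwal2026}). It would be interesting to know whether bounds on function values, like Lemma~\ref{lem:average}, can shorten those proofs as well.

\end{document}
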